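# ESTIMATION OF MODEL DIMENSION BEYOND THE SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dimension of a nested linear regression model is estimated when it may be far larger than the sample size $n$. The $K$ candidate regressors are Gaussian, the errors are standard normal, the signal variance is at most one, and omitting the last $j$ regressors of the true model loses variance at least $\delta j/K$. If the design covariance is known and $K\ge n$, the minimax root-mean-square error has order $\min\{(K/n)^2,K\}$. The main result concerns an unknown covariance whose eigenvalues on the true model lie in $[1,\kappa]$. For $K=n^{1+\alpha}$, with $\alpha>0$ and $1/\alpha$ not an integer, the limit of the minimax error divided by $K$ is found exactly. It is a step function of $\alpha$, given by the Chebyshev polynomial of degree $\lfloor 1/\alpha\rfloor$. An error of $o(K)$ is attainable if and only if $K\le n^{1+o(1)}$. Under a fixed-gap condition, with eigenvalue bounds on the whole covariance, the threshold for exact selection is located up to a factor that tends to one as $\alpha\to0$.

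*Key words and phrases.* Chebyshev polynomial, final prediction error, minimax risk, model selection, random design.

## 1. INTRODUCTION

Suppose that $n$ independent observations follow the model

$$(1)\qquad y_i=x_{i1}\beta_1+\cdots+x_{iK}\beta_K+\varepsilon_i,\qquad i=1,\dots,n,$$

with standard normal errors. The model dimension $k_0$ is the index of the last nonzero coefficient, or $0$ if there is none.

Loh and Zheng [10] treated $k_0$ as a numerical parameter, to be estimated with small bias and mean-square error. Starting from the limit law of the final prediction error (FPE) estimator [13], they reduced both by shrinkage. Their analysis requires $K<n$. Later criteria select the true model consistently [14], even when $K$ is much larger than $n$ [1], provided that the true model is small enough to be fitted. If $k_0>n$, the residual sum of squares vanishes before the true model is reached, and FPE never selects more than $n$ regressors. We ask how well $k_0$ can then be estimated, and how much of the bias can be removed.

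Let the rows $x_i$ be $N(0,\Sigma)$ and independent of the errors, with $\Sigma$ positive definite. Write $\Sigma_k$ for the covariance matrix of the first $k$ regressors and $c_k$ for the vector of their covariances with the response. Put

$$V(k)=c_k^\top\Sigma_k^{-1}c_k,\qquad V=V(k_0)=\beta^\top\Sigma\beta,\qquad D(k)=V-V(k),$$

with $V(0)=0$. Thus $D(k)$ is the signal variance lost by stopping at $k$. Fix $\kappa>1$ and $0<\delta\le1$. Two conditions will be used.

**C1.** The eigenvalues of $\Sigma_{k_0}$ lie in $[1,\kappa]$.

**C2.** $V\le1$, and $D(k)\ge\delta(k_0-k)/K$ for $0\le k<k_0$.

Condition C1 does not restrict the covariances involving the superfluous regressors. Under C1, the inequality for $D(k)$ holds if $\beta_j^2\ge\delta/K$ for all $j\le k_0$. No larger order than $1/K$ is possible when $V\le 1$ and $k_0$ is comparable to $K$.

Let $R(n,K)$ be the minimax value of $\{E(\hat k-k_0)^2\}^{1/2}$ over all $(\beta,\Sigma)$ satisfying C1 and C2. With $T_q$ the Chebyshev polynomial of degree $q$, define

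$$(2)\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\quad t_q=T_q\Big(\frac{\kappa+1}{\kappa-1}\Big),\quad \Delta_q=\frac2{1+t_q}=\frac{4\rho^q}{(1+\rho^q)^2},\quad \theta_q=\min\Big\{1,\frac{\Delta_q}{\delta}\Big\}.$$

Our main result (Theorem 4) is that if $\log K/\log n\to1+\alpha$, where $\alpha>0$ and $1/\alpha$ is not an integer, then

$$(3)\qquad \frac{R(n,K)}K\longrightarrow\frac{\theta_q}2,\qquad q=\lfloor1/\alpha\rfloor .$$

The limit is a staircase with infinitely many steps (Table 1). It is attained by a selection rule followed by an additive bias correction. No estimator with values in $[0,K]$ has a smaller limiting maximum bias, so further shrinkage or bootstrapping cannot help. By contrast, when $\Sigma$ is known the error is bounded for $K=O(n)$ and is $o(K)$ for $n\le K=o(n^2)$.

**Table 1.** The limit (3) for $\delta=1$.

| $\lim\log K/\log n$ | $(2,\infty)$ | $(\frac32,2)$ | $(\frac43,\frac32)$ | $(\frac54,\frac43)$ | $(\frac65,\frac54)$ | $(\frac76,\frac65)$ |
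|---|---|---|---|---|---|---|
| $\kappa=4$ | 0.500 | 0.375 | 0.180 | 0.069 | 0.024 | 0.008 |
| $\kappa=9$ | 0.500 | 0.444 | 0.320 | 0.198 | 0.111 | 0.059 |

The closest earlier work concerns signal and error variances. For known $\Sigma$, the boundary $K=n^2$ appears in [2, 5, 12]. For unknown, well-conditioned $\Sigma$, Kong and Valiant [8] estimate the error variance to accuracy $\epsilon$ from roughly $K^{1-1/\log(1/\epsilon)}$ observations, and give a lower bound of the same form. Their method combines unbiased moment estimates with polynomial approximation (see also [7]), and our estimator in §3 is built on it. As far as we know, these works neither treat the dimension nor give an exact limiting risk of the kind in (3).

The principal new step is the lower bound. Lemma 3 shows that the data see a covariance matrix only to a finite depth from the response. Lemma 4 constructs two nested models that agree to that depth and differ as much as possible. The construction draws on moment matching [9] and on the tridiagonal worst cases for conjugate gradients [4, 11]. Indeed, $\Delta_{2L}=t_L^{-2}$ is the worst squared relative error, in the energy norm, after $L$ conjugate gradient steps.

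Throughout, $K=K_n$ and $n\to\infty$. The letter $C$ denotes constants that do not depend on $n$, $K$, $\beta$ or $\Sigma$. We write $e_j$ for a coordinate vector, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. We set $1/0=\infty$.

## 2. KNOWN DESIGN COVARIANCE

The following standard comparison of two priors is used in this section and in §4.

**Lemma 1.** *Suppose that $k_0=m$ under one prior and $k_0=m+d$ under another. Suppose that each prior gives probability at most $\pi<1$ to the complement of a parameter set $\Theta$, and that the two marginal laws of the data are within $t$ in total variation. Then the maximum root-mean-square error over $\Theta$ of any estimator is at least $(d/2)(1-t-2\pi)_+^{1/2}$. The maximum absolute bias of any estimator with values in $[0,K]$ is at least $\{d-K(t+2\pi)\}/2$.*

*Proof.* Condition both priors on $\Theta$. The resulting marginal laws $P_0,P_1$ are within $t+2\pi$. For the first assertion, integrate $(\hat k-m)^2+(\hat k-m-d)^2\ge d^2/2$ against $\min(dP_0,dP_1)$. For the second, note that the means of $\hat k$ under $P_0$ and $P_1$ differ by at most $K(t+2\pi)$. $\square$

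We also need two elementary bounds. If $S_0,S_1\succeq aI$, the symmetrized Kullback–Leibler divergence between $N(0,S_0)$ and $N(0,S_1)$ is

$$(4)\qquad \tfrac12\operatorname{tr}\{S_0^{-1}(S_1-S_0)S_1^{-1}(S_1-S_0)\}\le\|S_1-S_0\|_F^2/(2a^2).$$

If $g_1,g_2,\dots$ are independent standard normal variables and $0<u<1/e$, Chernoff's bound gives

$$(5)\qquad P(g_1^2+\cdots+g_s^2<us\ \text{ for some }s\ge1)\le\sum_{s\ge1}(eu)^{s/2}.$$

When $\Sigma$ is known, a triangular change of regressors makes $\Sigma=I$ without altering $k_0$, $V$ or $D(k)$. Let $R_0(n,K)$ be the minimax root-mean-square error under C2 in this case. Let $X$ be the design matrix, $X_j$ its $j$th column and $y$ the response vector. We apply FPE to marginal scores:

$$z_j=\frac{X_j^\top y}{\|y\|},\qquad h=\frac{\delta n}{100K},\qquad \tilde k=\arg\min_{0\le k\le K}\Big\{(1+h)k-\sum_{j\le k}z_j^2\Big\}.$$

**Theorem 1.** *If $\Sigma$ is known and $K\ge n$, then*

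$$C^{-1}\min\{(K/n)^2,K\}\le R_0(n,K)\le C\min\{(K/n)^2,K\},$$

*where $C$ depends only on $\delta$. The upper bound is attained by $\tilde k$.*

*Proof.* Given $y$, the vector $z$ is normal with mean $\|y\|\beta/(1+V)$ and covariance $I-\beta\beta^\top/(1+V)$. This covariance equals $(I-a\beta\beta^\top)^2$ for some $a\in[0,1/2]$. Hence

$$z=g+H\beta,\qquad H=\|y\|/(1+V)-a\beta^\top g,$$

where $g$ is $N(0,I_K)$. Since $\|y\|^2/(1+V)$ is $\chi^2_n$ and $V\le1$, we have $P(H<\sqrt n/4)\le Ce^{-n/C}$.

Let $I_r=\{k_0-r+1,\dots,k_0\}$ and $B_r=\sum_{I_r}\beta_j^2$, so that $B_r\ge\delta r/K$ by C2. Fix $s\ge1$. For each of the following inequalities, the probability that it holds for some admissible $r\ge s$ is at most $e^{-h^2s/8}$:

$$\sum_{j=k_0+1}^{k_0+r}(g_j^2-1)\ge hr,\qquad \sum_{I_r}(g_j^2-1)\le-hr,\qquad \sum_{I_r}\beta_jg_j\le-\frac{\sqrt n}{16}B_r .$$

This follows from the maximal inequality for exponential supermartingales. In the first two cases, use $Ee^{u(g_j^2-1)}\le e^{2u^2}$ with $u=\pm h/4$. In the third case the bound is $e^{-nB_s/512}$, which is smaller.

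If the first inequality fails for all $r\ge s$, then $\tilde k<k_0+s$. If the other two fail for all $r\ge s$ and $H\ge\sqrt n/4$, then for such $r$,

$$\sum_{I_r}(z_j^2-1-h)\ge H(H-\sqrt n/8)B_r-2hr\ge nB_r/32-2hr>0,$$

so that $\tilde k>k_0-s$. Summing over $s$ gives

$$E(\tilde k-k_0)^2\le Ch^{-4}+CK^2e^{-n/C}\le C(K/n)^4.$$

Since also $|\tilde k-k_0|\le K$, the upper bound follows.

For the lower bound, choose $A$ so large that the sum in (5) is at most $1/50$ when $u=1/A$. Put

$$m=\lfloor K/(100A)\rfloor,\qquad d=\lfloor(100A^2)^{-1}\min\{(K/n)^2,K\}\rfloor\le m.$$

We consider two cases.

*Case 1: $d=0$.* Compare $\beta=0$ with $\beta=(\delta/K)^{1/2}e_1$. The Kullback–Leibler divergence is $n\delta/(2K)\le1/2$. Pinsker's inequality and Lemma 1 give $R_0\ge1/4$, which suffices.

*Case 2: $d\ge1$.* Take independent centered normal coefficients. Under the first prior, the first $m$ have variance $A(m+d)/(mK)$. Under the second, the first $m+d$ have variance $A/K$. All others vanish. By (5) and Markov's inequality for $V$, each prior violates C2 with probability at most $1/25$.

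The difference $W$ of the two prior covariance matrices satisfies $\operatorname{tr}W=0$ and $\operatorname{tr}W^2\le2A^2d/K^2$. Given $X$, the two laws of $y$ are centered normal, with covariances that are at least $I$ and differ by $XWX^\top$. Moreover,

$$E\|XWX^\top\|_F^2=n(n+1)\operatorname{tr}W^2\le1/25 .$$

By (4) and Pinsker's inequality, the total variation distance is at most $1/10$. Lemma 1 gives $R_0\ge d/4$. $\square$

## 3. CHEBYSHEV ESTIMATOR

From now on $\Sigma$ is unknown. Fix an integer $q\ge0$. A *$q$-chain* at $k$ is a number $v^\top\Sigma_k^rv'$, with $v,v'\in\{c_k,e_k\}$, in which the unknown factors $c_k$ and $\Sigma_k$ occur at most $q+1$ times in all.

To estimate a $q$-chain, form $q+1$ disjoint groups of $N=\lfloor n/(q+1)\rfloor$ observations. Replace each unknown factor by the corresponding uncentered sample moment, using a different group for each factor. The estimate is unbiased. This is a split-sample form of the estimates in [8].

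**Lemma 2.** *Suppose that $\limsup\log K/\log n<1+1/q$. There is an $\eta>0$ such that the following holds with probability tending to one, uniformly over $V\le1$. For every $k$ with $\|\Sigma_k\|\le\kappa$, all $q$-chains at $k$ are estimated to within $n^{-\eta}$.*

*Proof.* Put $\gamma=1+K/n$, and let $x$ consist of the first $k$ regressors. We have $\|c_k\|^2\le\kappa V(k)\le\kappa$. For a single observation and a fixed vector $v$,

$$\operatorname{Cov}(xy)=(1+V)\Sigma_k+c_kc_k^\top\preceq3\kappa I,$$

$$\operatorname{Cov}(xx^\top v)=(v^\top\Sigma_kv)\Sigma_k+\Sigma_kvv^\top\Sigma_k\preceq2\kappa^2\|v\|^2I.$$

Evaluate the estimated chain from right to left. Each intermediate vector $v$ has a mean of bounded norm. If its covariance has norm $s$, then $E\|v\|^2\le C+Ks$. After multiplication by an independent estimate of $\Sigma_k$, the covariance has norm at most

$$\kappa^2s+2\kappa^2(C+Ks)/N\le C(\gamma s+1/n).$$

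The same final bound holds for the variance after multiplication by an independent estimate of $c_k^\top$. Initially $s=0$ for $e_k$, and $s\le3\kappa/N$ for the estimate of $c_k$. By induction, the estimated chain has variance at most $C\gamma^q/n$. This is eventually at most $n^{-4\eta}$ for some $\eta>0$.

The error is a polynomial of degree at most $2q+2$ in normal variables. For $r\ge2$, its $L^r$ norm is therefore at most $(r-1)^{q+1}$ times its $L^2$ norm [6, Theorem 5.10]. So it exceeds $n^{-\eta}$ with probability $O(n^{-r\eta})$ for each fixed $r$. Since $K$ is bounded by a power of $n$, a union bound completes the proof. $\square$

Define a polynomial $p_q$ of degree $q-1$, with $p_0=0$, by

$$(6)\qquad xp_q(x)=1-\frac{1+T_q\{(\kappa+1-2x)/(\kappa-1)\}}{1+t_q}.$$

Then $1-\Delta_q\le xp_q(x)\le1$ on $[1,\kappa]$. Under C1, the quantity $G(k)=c_k^\top p_q(\Sigma_k)c_k$ thus satisfies

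$$(7)\qquad (1-\Delta_q)V(k)\le G(k)\le V(k),\qquad k\le k_0.$$

It is a fixed linear combination of $q$-chains. Let $\hat G(k)$ be its estimate, with $\hat G(0)=0$. Put $\hat V=\|y\|^2/n-1$ and $\tau=1/\log n$, and define

$$\bar k=\min\{k:\hat G(k)\ge(1-\Delta_q)\hat V-2\tau\},\qquad \hat k=\bar k+K\theta_q/2,$$

with $\bar k=K$ if the set is empty. The next theorem shows that $\bar k$, unlike FPE, errs by underfitting. Its correction is therefore upward.

**Theorem 2.** *Suppose that $\limsup\log K/\log n<1+1/q$.*

(a) *Uniformly under C1 and $V\le1$, with probability tending to one, $\bar k\le k_0$ and $D(\bar k)\le\Delta_qV+4\tau$.*

(b) *Uniformly under C1 and C2, $\{E(\hat k-k_0)^2\}^{1/2}\le K\{\theta_q/2+o(1)\}$.*

*Proof.* By Lemma 2 and Chebyshev's inequality, we may work on the event that $|\hat V-V|\le\tau$ and $|\hat G(k)-G(k)|\le\tau$ for all $k\le k_0$. The first inequality in (7) gives $\hat G(k_0)\ge(1-\Delta_q)\hat V-2\tau$, so $\bar k\le k_0$. The second gives

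$$V(\bar k)\ge\hat G(\bar k)-\tau\ge(1-\Delta_q)V-4\tau .$$

This proves (a). Under C2 it follows that $0\le k_0-\bar k\le K(\theta_q+4\tau/\delta)$, and hence that $|\hat k-k_0|\le K(\theta_q/2+4\tau/\delta)$. Off the event, the error is at most $2K$. $\square$

## 4. LOWER BOUNDS

**4.1. Indistinguishable models.** Let $M_0,M_1$ be fixed positive definite matrices on a common finite index set. Give each index $a$ a nonnegative integer level $\ell(a)$. Call the pair *$q$-matched* if

1. $(M_0)_{ab}=(M_1)_{ab}=0$ whenever $|\ell(a)-\ell(b)|>1$;
2. $(M_0)_{ab}=(M_1)_{ab}$ whenever $\ell(a)+\ell(b)\le q$.

We embed such a pair in $\mathbb R^{K+1}$ at random. To the indices of level $0$, assign distinct coordinate vectors $u_a$. To the other indices, assign independent vectors $u_a\sim N(0,W_a)$. Here $W_a$ is diagonal, has trace one, and vanishes on the coordinates used at level $0$. Let $U$ have columns $u_a$, and put

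$$\tilde U=U(U^\top U)^{-1/2},\qquad \nu=\max_a\|W_a\|_F,\qquad \Gamma_s(U)=I+U(M_s-I)U^\top .$$

Each $W_a$ has rank at least $\nu^{-2}$, so $\tilde U$ is defined almost surely when $\nu$ is small. Let $P_s$ be the marginal law of $n$ vectors that, given $U$, are independent $N(0,\Gamma_s(\tilde U))$.

**Lemma 3.** *If $M_0,M_1$ are $q$-matched and $n^{q+2}\nu^{2q+2}\to0$, then the total variation distance between $P_0$ and $P_1$ tends to zero.*

*Proof.* Note that $n\nu^2\to0$. For $0\le s\le1$, put $M_s=(1-s)M_0+sM_1$ and $A=M_s-I$.

*Step 1: removing the orthonormalization.* Let $F(U)=\|U^\top U-I\|_F$. Then $EF^2\le C\nu^2$. For $F\le1/2$, we have $\|\Gamma_s(U)-\Gamma_s(\tilde U)\|_F\le CF$. The eigenvalues of $\Gamma_s(\tilde U)$ are those of $M_s$, together with $1$. Hence there are constants $f_0\in(0,1/4)$ and $a_0>0$ such that both matrices are at least $a_0I$ whenever $F\le2f_0$.

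Let $\chi(U)\in[0,1]$ be a fixed smooth function of $F^2$ that equals one for $F\le f_0$ and zero for $F\ge2f_0$. On its support, $\|U\|_F$ and the gradient of $\chi$ are bounded by $C$.

Let $\phi=\phi_{s,U}(Z)$ be the density of an $n\times(K+1)$ matrix $Z$ with independent $N(0,\Gamma_s(U))$ rows. Put $f_s=E[\chi\phi]$, where $E$ averages over $U$. By (4) and Pinsker's inequality, the $L^1$ distance from $f_s$ to the density of $P_s$ is at most

$$P(F>f_0)+C\sqrt n\,EF\le C\sqrt n\,\nu .$$

It therefore suffices to show that $\|\partial f_s/\partial s\|_1\to0$ uniformly in $s$.

*Step 2: derivatives of the density.* For any tensor $\Lambda$ of order $j$, and $U$ in the support of $\chi$,

$$(8)\qquad \|\langle\Lambda,\nabla_Z^j\phi\rangle\|_1\le a_0^{-j/2}\sqrt{j!}\,\|\Lambda\|_F .$$

For the standard normal density, with $a_0=1$, this follows from the Cauchy–Schwarz inequality and the orthogonality of Hermite polynomials. The general case follows by scaling, because $\phi$ is the convolution of the $N(0,a_0I)$ density with a probability measure.

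Let $Q$ be the symmetric matrix of commuting differential operators

$$Q_{jj'}=\sum_{i=1}^n\frac{\partial^2}{\partial Z_{ij}\,\partial Z_{ij'}}.$$

A *word of length $r$* is a product $B=QW_{a_1}Q\cdots W_{a_{r-1}}Q$. For vectors $v,v'$, the coefficient tensor of $v^\top Bv'$ is, up to the order of its indices, the tensor product of $v$, $v'$, the $r-1$ matrices $W_{a_i}$, and $r$ copies of $I_n$. The same description applies to $\operatorname{tr}(W_aB)$, with $W_a$ in place of $v$ and $v'$. For $r\le q+2$, (8) thus gives

$$(9)\qquad \|v^\top Bv'\phi\|_1\le Cn^{r/2}\nu^{r-1}\|v\|\,\|v'\|,\qquad \|\operatorname{tr}(W_aB)\phi\|_1\le C(\sqrt n\,\nu)^r .$$

*Step 3: integration by parts.* The derivative of $\phi$ with respect to the row covariance, in a direction $\dot\Gamma$, is $\frac12\operatorname{tr}(\dot\Gamma Q)\phi$. Consequently

$$(10)\qquad \frac{\partial f_s}{\partial s}=\frac12\sum_{a,b}(M_1-M_0)_{ab}\,E[\chi\,u_a^\top Qu_b\,\phi],\qquad \nabla_{u_a}\phi=\sum_{a'}A_{aa'}Qu_{a'}\,\phi .$$

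If $\ell(a)\ge1$, Gaussian integration by parts in $u_a$ gives, for any word $B$,

$$(11)\qquad \begin{aligned}E[\chi\,u_a^\top Bu_b\,\phi]={}&\sum_{a'}A_{aa'}E[\chi\,u_{a'}^\top QW_aBu_b\,\phi]\\ &+I(a=b)\,E[\chi\operatorname{tr}(W_aB)\phi]+E[(W_a\nabla_{u_a}\chi)^\top Bu_b\,\phi].\end{aligned}$$

If $\ell(a)=0$ and $\ell(b)\ge1$, the same identity applies after transposition.

Suppose that $B$ has length $r$. By (9), the last two terms of (11) have $L^1$ norm at most $C(\sqrt n\,\nu)^r$, which tends to zero. In each remaining term the word has length $r+1$. By property 1, the sum of the levels of the two end indices has decreased by at most one.

By property 2, each nonzero term in the first sum of (10) has level sum at least $q+1$. We can therefore apply (11) $q+1$ times in succession, since the level sum is positive before each application. What remains is a bounded number of terms whose words have length $q+2$. By (9), each has norm at most $Cn^{(q+2)/2}\nu^{q+1}$, which tends to zero. $\square$

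**4.2. An extremal pair.** We recall some facts about Jacobi matrices [3]. Let $\mu$ be a positive measure with finitely many atoms in $(0,\infty)$. In the basis of orthonormal polynomials of $L^2(\mu)$, multiplication by $x$ is a tridiagonal matrix $J$ with positive entries next to the diagonal. Its eigenvalues are the atoms, and they strictly interlace those of the matrix obtained by deleting its last row and column. The function $1$ is represented by $b=\mu(\mathbb R)^{1/2}e_1$, so $b^\top J^{-1}b=\int x^{-1}d\mu$. The entry $J_{jj}$ is determined by the moments of degree at most $2j-1$, and $J_{j,j+1}$ by those of degree at most $2j$.

For $q\ge1$, let $1=x_0<\cdots<x_q=\kappa$ be the points at which the Chebyshev polynomial in (6) equals $(-1)^i$. Lagrange interpolation provides weights $w_i>0$ such that

$$(12)\qquad g(0)=\sum_{i=0}^q(-1)^iw_i\,g(x_i)\qquad\text{for all polynomials } g \text{ of degree at most } q.$$

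In the next lemma, a prime denotes deletion of the last index.

**Lemma 4.** *Let $L=\lfloor q/2\rfloor$. There are positive definite matrices $J_0,J_1$ of order $L+2$, and vectors $b_0,b_1$, with the following properties.*

(a) *$b_0^\top J_0^{-1}b_0=b_1^\top J_1^{-1}b_1=1$.*

(b) *The last coordinate of $J_0^{-1}b_0$ is zero, and $(b_1')^\top(J_1')^{-1}b_1'=1-\Delta_q$.*

(c) *The eigenvalues of $J_0'$ and $J_1$ lie in $[1,\kappa]$. If $q$ is even, so do those of $J_0$.*

(d) *The matrices $M_s=\begin{pmatrix}2&b_s^\top\\ b_s&J_s\end{pmatrix}$, indexed by $0,\dots,L+2$, are $q$-matched for the levels $\ell(a)=\min(a,L+1)$.*

*Proof.* For $q=0$, take $J_0=J_1=I$, $b_0=e_1$ and $b_1=e_2$. For $q=1$ we have $\Delta_1=1-1/\kappa$, and we take

$$b_0=b_1=\begin{pmatrix}1\\ \sqrt{\kappa-1}\end{pmatrix},\qquad J_0=\begin{pmatrix}1&\sqrt{\kappa-1}\\ \sqrt{\kappa-1}&\kappa\end{pmatrix},\qquad J_1=\kappa I .$$

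Now let $q\ge2$. Let $\mu_+$ put mass $\Delta_qw_ix_i$ at $x_i$ for each even $i$, and let $\mu_-$ do the same for each odd $i$. Applying (12) to $x,\dots,x^q$ shows that $\mu_+$ and $\mu_-$ have the same moments through degree $q-1$. Applying it to $1-xp_q(x)$ and to $1$ gives

$$\int x^{-1}d\mu_+=1,\qquad \int x^{-1}d\mu_-=1-\Delta_q .$$

Let $J_\pm$ be the Jacobi matrices of these measures. Put $b=\mu_+(\mathbb R)^{1/2}e_1$, in whatever dimension is needed, and take $b_0=b_1=b$.

*Case 1: $q=2L$.* Here $J_+$ has order $L+1$, and $J_-$ is its leading block of order $L$. Take $J_0=J_+\oplus(1)$, and obtain $J_1$ by interchanging the last two indices. Then $J_1'=J_-\oplus(1)$, and (a)–(c) follow. The two matrices differ only where the level sum is at least $2L+1$, which gives (d).

*Case 2: $q=2L+1$.* Here $J_+$ and $J_-$ have order $L+1$ and differ only in the last diagonal entry. Their common leading block $S$ of order $L$ has its eigenvalues in $(1,\kappa)$. Put $r(z)=e_L^\top(S-zI)^{-1}e_L$, so that $r(\kappa)<0<r(0)<r(1)$. Define

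$$J(u,a)=\begin{pmatrix}S&\sqrt u\,e_L\\ \sqrt u\,e_L^\top&a\end{pmatrix}.$$

Schur complements show that the eigenvalues of $J(u,a)$ lie in $[1,\kappa]$ if and only if

$$1+ur(1)\le a\le\kappa+ur(\kappa).$$

Equality holds on the left exactly when $1$ is an eigenvalue, and on the right exactly when $\kappa$ is. Also,

$$(13)\qquad b^\top J(u,a)^{-1}b=b^\top S^{-1}b+\frac{u\,(e_L^\top S^{-1}b)^2}{a-ur(0)} .$$

Since $\mu_+$ has an atom at $1$ and $\mu_-$ has an atom at $\kappa$, we have

$$J_+=J(u_0,1+u_0r(1)),\qquad J_-=J(u_0,\kappa+u_0r(\kappa)),$$

for some $u_0$ with $0<u_0\le u_1:=(\kappa-1)/\{r(1)-r(\kappa)\}$.

Consider the matrices $J(u,\kappa+ur(\kappa))$ for $u_0\le u\le u_1$. All have their eigenvalues in $[1,\kappa]$. At $u_0$, the value of (13) is $1-\Delta_q$. At $u_1$, the matrix equals $J(u_1,1+u_1r(1))$. Since $u/[1+u\{r(1)-r(0)\}]$ increases with $u$, comparison with $J_+$ shows that (13) is then at least $1$. We may thus choose $u\in(u_0,u_1]$ for which it equals $1$.

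Obtain $J_1$ from $J(u,\kappa+ur(\kappa))\oplus(\kappa)$ by rotating the last two coordinates through an angle with cosine $\sqrt{u_0/u}$. Its $(L,L+1)$ entry is $\sqrt{u_0}$, and its $(L+1,L+1)$ entry is $\kappa+u_0r(\kappa)$. Hence $J_1'=J_-$, and $J_1$ has the required properties.

Obtain $J_0$ by altering only the final $2\times2$ block of $J_1$, as follows. First change the $(L+1,L+1)$ entry so that $J_0'=J_+$. The vector $v=J_+^{-1}b$ has $v_{L+1}\ne0$, because the relevant cofactor of $J_+$ is, up to sign, the product of its superdiagonal entries. We can therefore choose the off-diagonal entry of the block so that the last row of $J_0$ annihilates $(v,0)$. Finally, take the last diagonal entry large enough to make $J_0$ positive definite. Then $J_0^{-1}b=(v,0)$, which gives (a)–(c). The altered entries have level sum $2L+2=q+1$, which gives (d). $\square$

**4.3. The minimax error.** We can now show that neither part of Theorem 2 can be improved.

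**Theorem 3.** *Suppose that $\liminf\log K/\log n>1+1/(q+1)$.*

(a) *Under C1 and C2, every estimator has maximum root-mean-square error at least $K\{\theta_q/2-o(1)\}$. The same bound holds for the maximum absolute bias of every estimator with values in $[0,K]$.*

(b) *Suppose that a rule $k^*\in\{0,\dots,K\}$ has $P(k^*>k_0)\le\pi$ for all parameters satisfying C1 and $V\le1$. Then $P\{D(k^*)\ge\Delta_q\}\ge1-\pi-o(1)$ for some such parameters.*

*If $q$ is even, both statements remain true when C1 is imposed on all of $\Sigma$.*

*Proof.* Take the pair in Lemma 4. Fix a small $\eta\in(0,\theta_q)$, and put

$$m=\lfloor\eta K\rfloor,\qquad d=\lfloor(\theta_q-\eta)K\rfloor,\qquad \zeta=K^{-1/2}\log K .$$

Let $\omega\in[1/\kappa,1]$ be the last diagonal entry of $J_1^{-1}$. The function

$$\psi(u)=\frac{\omega u}{1-(1-\omega)u}$$

maps $[0,1]$ increasingly onto itself. It satisfies $(\psi^{-1})'\le\kappa$ and $u\psi'(u)/\psi(u)\le\kappa$. For $1\le i\le d$, put $v_i=\psi^{-1}(i/d)-\psi^{-1}((i-1)/d)$, so that $v_i\le\kappa/d$.

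Number the coordinates $0,\dots,K$, with $0$ for the response, and use the following embedding.

- $u_0=e_0$.
- Each of $u_1,\dots,u_{L+1}$ has variance $1/m$ in coordinates $1,\dots,m$.
- $u_{L+2}$ has variance $(1-\zeta)v_i+\zeta I(i=1)$ in coordinate $m+d+1-i$, for $1\le i\le d$.

All other variances are zero. Then $\nu\le2\zeta$ for large $n$, and Lemma 3 shows that the distance between $P_0$ and $P_1$ tends to zero.

The three groups of vectors have disjoint supports, which orthonormalization preserves. Let $O$ be $\tilde U$ with row $0$ and column $0$ deleted. By Lemma 4(a), the covariance $\Gamma_s(\tilde U)$ defines model (1) with error variance one, $V=1$, and

$$\Sigma=I+O(J_s-I)O^\top,\qquad \beta=OJ_s^{-1}b_s .$$

We thus have two priors, indexed by $s=0,1$. By Lemma 4(b), almost surely $k_0=m$ under prior $0$ and $k_0=m+d$ under prior $1$. By Lemma 4(c), both satisfy C1, and for even $q$ they satisfy it on all of $\Sigma$. It remains to check C2.

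Under prior $0$, the vector $\beta$ is uniform on a sphere in $\mathbb R^m$ of squared radius at least $1/\kappa$. Write $\beta=\|\beta\|g/\|g\|$ with $g\sim N(0,I_m)$. The event $\|g\|^2\le2m$ has probability tending to one. On it, C1 gives

$$D(k)\ge\sum_{j>k}\beta_j^2\ge\frac1{2\kappa\eta K}\sum_{j=k+1}^mg_j^2 .$$

By (5), C2 fails with probability at most $C\sqrt\eta+o(1)$, where $C$ does not depend on $\eta$.

Under prior $1$, we use the general identity

$$D(k)=\beta_{>k}^\top\{(\Sigma^{-1})_{>k,>k}\}^{-1}\beta_{>k},$$

together with $\Sigma^{-1}=I+O(J_1^{-1}-I)O^\top$. Applied to $(J_1,b_1)$, the same identity shows that the square of the last coordinate of $J_1^{-1}b_1$ is $\omega\Delta_q$. Let $S_i$ be the sum of squares of the last $i$ coordinates in the support of $u_{L+2}$. Inverting a rank-one perturbation of the identity gives

$$(14)\qquad D(k_0-i)=\Delta_q\,\psi(S_i/S_d),\qquad 1\le i\le d .$$

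With independent standard normal $g_j$, we can write

$$S_i=\zeta g_1^2+(1-\zeta)\sum_{j\le i}v_jg_j^2 .$$

Kolmogorov's inequality gives $\max_i|\sum_{j\le i}v_j(g_j^2-1)|=O_P(K^{-1/2})$. With probability tending to one, this is smaller than $\zeta g_1^2$, and then $S_i\ge(1-\zeta)\psi^{-1}(i/d)$ for every $i$. Moreover, $S_d\to1$ in probability, and $\psi(\lambda u)\ge\lambda^\kappa\psi(u)$ for $0<\lambda\le1$. Hence

$$D(k_0-i)\ge\{1-o_P(1)\}\,\Delta_q\,i/d,\qquad\text{uniformly in }1\le i\le d .$$

Since $\delta d/K\le\Delta_q-\delta\eta$, the right side is at least $\delta i/K$ with probability tending to one. For $k\le m$, (14) gives $D(k)\ge D(m)=\Delta_q\ge\delta k_0/K$. Thus C2 holds under prior $1$ with probability tending to one.

Part (a) follows from Lemma 1 on letting $n\to\infty$ and then $\eta\to0$. For (b), we have $P_0(k^*\le m)\ge1-\pi$, so $P_1(k^*\le m)\ge1-\pi-o(1)$. Under prior $1$, this event implies $D(k^*)\ge\Delta_q$. $\square$

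Theorems 2 and 3 together give the main result.

**Theorem 4.** *Let $\Sigma$ be unknown, and assume C1 and C2.*

(a) *If $\log K/\log n\to1+\alpha$, where $0<\alpha<\infty$ and $1/\alpha$ is not an integer, then*

$$\lim\frac{R(n,K)}K=\frac12\min\Big\{1,\ \frac{4\rho^q}{\delta(1+\rho^q)^2}\Big\},\qquad q=\lfloor1/\alpha\rfloor,$$

*and $\hat k$ attains this limit. For even $q$, the limit is unchanged if C1 is imposed on all of $\Sigma$.*

(b) *$R(n,K)/K\to0$ if and only if $\limsup\log K/\log n\le1$.*

*Proof.* In (a) we have $1/(q+1)<\alpha<1/q$, so both theorems apply. In (b), if the upper limit is at most one, Theorem 2 applies for every $q$, and $\theta_q\to0$. Otherwise Theorem 3 applies along a subsequence for some $q$, and $\theta_q>0$. $\square$

## 5. EXACT SELECTION

The separation condition in [10] asks that every underfitted model lose a fixed amount of signal. We now combine its population form with a bound on the whole design.

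**C3.** The eigenvalues of $\Sigma$ lie in $[1,\kappa]$, $V\le1$, and $D(k)\ge\delta$ for all $k<k_0$.

Under C3 it may be possible to find $k_0$ exactly. The same methods nearly determine when.

**Theorem 5.** *Let $\Sigma$ be unknown, and let $K$ and $q$ be as in Theorem 4(a).*

(a) *If $\delta>4/\{t_{q+1}^2(1-\rho^{q+2})^2\}$, some estimator equals $k_0$ with probability tending to one, uniformly under C3.*

(b) *If $\delta\le4/(t_{q+1}^2+2t_q+5)$, every estimator has maximum error probability at least $1/2-o(1)$ under C3.*

*Both thresholds equal $16\rho^{2q+2}\{1+O(\rho^q)\}$ as $q\to\infty$.*

*Proof.* Write $t=t_{q+1}$. The last assertion follows from $t_q=(\rho^q+\rho^{-q})/2$.

(a) Define a polynomial $p$ of degree $q$ by $xp(x)=1-T_{q+1}\{(\kappa+1-2x)/(\kappa-1)\}/t$. Put

$$B_k=e_k^\top p(\Sigma_k)c_k,\qquad \Omega_k=e_k^\top p_{q+2}(\Sigma_k)e_k,\qquad \omega_k=e_k^\top\Sigma_k^{-1}e_k\in[1/\kappa,1].$$

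Both $B_k$ and $\Omega_k$ are linear combinations of $q$-chains, and $(1-\Delta_{q+2})\omega_k\le\Omega_k\le\omega_k$.

For $k\ge k_0$ we have $\beta_k=e_k^\top\Sigma_k^{-1}c_k$. Since $|1-xp(x)|\le1/t$ on $[1,\kappa]$, the Cauchy–Schwarz inequality gives $|B_k-\beta_k|\le\sqrt{\omega_k}/t$. If $k_0\ge1$, then also $\beta_{k_0}^2=\omega_{k_0}D(k_0-1)$. Therefore

$$\frac{|B_k|}{\sqrt{\Omega_k}}\le\frac{1+\rho^{q+2}}{t(1-\rho^{q+2})}\quad(k>k_0),\qquad \frac{|B_{k_0}|}{\sqrt{\Omega_{k_0}}}\ge\sqrt\delta-\frac1t .$$

By hypothesis, there is a constant $a$ strictly above the first bound and strictly below the second. Select the largest $k$ whose estimates satisfy $\hat B_k^2>a^2\hat\Omega_k$, or $0$ if there is none. Lemma 2 completes the proof of (a).

(b) Use the nodes and weights of (12) for degree $q+1$. Applying (12) to the Chebyshev polynomial and to $1$ gives $\sum w_i=t$ and $\sum(-1)^iw_i=1$. Let $\mu$ put mass $w_ix_i/t$ at $x_i$. Let $h^2$ be its total mass, and let $J$ be its Jacobi matrix, of order $N=q+2$.

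By (12), the function $x_i\mapsto(-1)^i$ is orthogonal in $L^2(\mu)$ to all polynomials of degree at most $q$. It is therefore represented by $\pm he_N$, while $1$ is represented by $he_1$. Hence

$$h^2(J^{-1})_{11}=h^2(J^{-1})_{NN}=1,\qquad h^2(J^{-1})_{1N}=\pm1/t .$$

Give index $j$ the level $\min(j-1,N+1-j)$. For $j=\lceil q/2\rceil+1$, the pair $(j,j+1)$ has level sum $q+1$. Reversing the sign of this symmetric pair of entries preserves the eigenvalues and the diagonal of the inverse, and reverses the sign of $(J^{-1})_{1N}$. Label the two versions $H_0,H_1$ so that $h^2(H_0^{-1})_{1N}=-1/t$.

Put $b=h(e_N+e_1/t)$. Then the first coordinate of $H_0^{-1}b$ is zero, and

$$b^\top H_0^{-1}b=1-\frac1{t^2},\qquad b^\top H_1^{-1}b=1+\frac3{t^2},\qquad \frac{(H_1^{-1}b)_1^2}{(H_1^{-1})_{11}}=\frac4{t^2}.$$

We use Lemma 4 to make the signal variances equal. In model $s$, let the regressors have covariance $H_s\oplus J_s'\oplus(1)$, and let their covariances with the response be

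$$\big(t\sqrt\delta\,b/2,\ \ \sqrt{\delta/\Delta_q}\,b_s',\ \ \sqrt\delta\big).$$

Both models then have

$$V=\delta\{(t^2+3)/4+1/\Delta_q\}=\delta(t^2+2t_q+5)/4\le1 .$$

Give the response variance $1+V$. Put the response and the last regressor at level $0$, and keep the levels already assigned to the other indices. The two joint covariance matrices are then $q$-matched.

Embed the response as coordinate $0$, the last regressor as coordinate $K-1$, and the first index of $H_s$ as coordinate $K$. Give every other $u_a$ variance $1/(K-2)$ in coordinates $1,\dots,K-2$. Model $0$ has $k_0=K-1$, and model $1$ has $k_0=K$. Both have $D(k_0-1)=\delta$ and satisfy C3. By Lemma 3, with $\nu=(K-2)^{-1/2}$, the total variation distance between their marginal laws tends to zero. $\square$

## 6. CONCLUSION

In a nested Gaussian regression with known error variance, the model dimension can be estimated even when the model is too large to be fitted. Under C2 and $K\ge n$, an error of $o(K)$ is possible with known design covariance exactly when $K=o(n^2)$. With an unknown covariance satisfying C1, it is possible exactly when $K\le n^{1+o(1)}$.

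At larger powers of $n$, away from the transition exponents, the minimax error is the explicit fraction (3) of $K$, and no estimator with values in $[0,K]$ has a smaller limiting maximum bias. In the same range, under C1 and $V\le1$ alone, $\Delta_q$ is the exact worst-case loss of signal variance for a rule that avoids overfitting.

We have not determined the limit when $1/\alpha$ is an integer, the rate at which $R(n,K)/K$ tends to zero when $K=n^{1+o(1)}$, or the exact threshold between the two bounds of Theorem 5.
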